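# A global optimization algorithm whose cost is governed by a ratio of volumes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the number of evaluations needed to minimize a continuous function over a cube in $\mathbb R^n$ when no Lipschitz constant is available. Take any convex function that lies above the objective and has the same minimum value, and let $\rho$ be the largest ratio between the volumes of corresponding sublevel sets of the two functions. We define a randomized algorithm that uses no a priori information. Its expected cost is at most $\rho$ times a polynomial in $n$, in the number of digits of accuracy, and in the aspect ratio of the convex sublevel sets. Nothing is assumed about the number or depth of the local minima. For Lipschitz functions the convex function can be a cone, and the aspect ratio is then $O(\sqrt n)$. The linear dependence on $\rho$ cannot be improved. In contrast, every deterministic algorithm needs exponentially many evaluations in $n$ on some Lipschitz function with $\rho\le3$, even if it knows the Lipschitz constant and the optimal value.

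**Keywords** Global optimization · Evaluation complexity · Partition-based algorithm · Metropolis algorithm

## 1 Introduction

The problem studied here is

$$f^*=\min_{x\in\mathcal D}f(x),\qquad \mathcal D=[0,1]^n,\tag{1}$$

where $f$ is continuous and is accessible only through its values. We put $\theta=f-f^*$. We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball and $|A|$ for the volume of $A$. The letters $c,C$ denote positive absolute constants; in particular, they do not depend on $n$.

Partition-based methods, such as DIRECT [13], solve (1) by repeatedly dividing selected boxes. Liuzzi, Lucidi and Piccialli [15] analysed a general scheme of this type, and two ideas from their paper are our starting point. The first is that an overestimate of $\theta$ is needed only around one global minimum point. The second is that the Lipschitz constant can be traded for the optimal value. One works with $(f-f^*)^p$ if $f^*$ is known, and otherwise with the best value found, decreased by a margin.

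The results of [15] are asymptotic. For a known Lipschitz constant $L$, the cost of finding and certifying an $\varepsilon$-optimal point is described by the integral

$$\int_{\mathcal D}\Big(\frac{L}{\theta(x)+\varepsilon}\Big)^n dx,\tag{2}$$

see [11] for $n=1$ and [2,22] for general $n$. Related bounds for unknown smoothness are given in [5,17]. These multivariate upper bounds contain factors that are exponential in $n$, however favourable the function is.

Polynomial dependence on $n$ has long been a goal of stochastic methods. Pure adaptive search [21] needs a number of iterations linear in $n$, but each iteration requires a uniform sample from a sublevel set. Implementable polynomial algorithms exist for convex [14] and nearly convex [7] functions. For multimodal functions, the guarantees for simulated annealing depend on the depth of the local minima [10], and those for tempering assume rapid mixing within every mode [20]. The closest result in spirit to ours is [1], where search in a tree is shown to be polynomial in a measure of imbalance.

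We show that a single convex overestimate suffices, and that the rest of the function matters only through volumes. A *convex majorant* is a continuous convex function $g$ on $\mathcal D$ with $g\ge\theta$ and $\min g=0$. Put

$$S(t)=\{x\in\mathcal D:\theta(x)\le t\},\qquad K(t)=\{x\in\mathcal D:g(x)\le t\},\qquad G=\max\{1,\max_{\mathcal D} g\}.$$

For $0<\varepsilon\le1$ define

$$\rho=\sup_{t\ge\varepsilon}\frac{|S(t)|}{|K(t)|},\qquad \kappa=\sup_{t\ge\varepsilon}\frac{\operatorname{diam}K(t)}{\operatorname{inr}K(t)},\qquad \ell_*=\log_2\frac{2nG}{\varepsilon},\tag{3}$$

where $\operatorname{inr}$ is the radius of the largest inscribed ball. The main result, Theorem 2, gives one algorithm, whose only input is $n$, that finds a point with $\theta\le2\varepsilon$ after at most

$$C\,(n\ell_*)^{15}\,\kappa^2\rho$$

evaluations on average. The bound holds simultaneously for all $f$, $g$ and $\varepsilon$. For a Lipschitz function one can take $g(x)=L\|x-x^*\|$, for which $\kappa\le4\sqrt n$. Theorem 3 shows that no deterministic algorithm, partition-based or not, satisfies such a bound. To our knowledge both results are new. The gap between them resembles the one known for computing volumes [4,9].

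The algorithmic ingredients have a history. Logarithmic transformations of the objective in Metropolis algorithms are studied in [8], and mixtures of step lengths in [23]. Weighting points by the inverse volume of their sublevel set was proposed in [12], and lowering the weight of frequently visited levels in [19]. Our analysis uses the classical relation between reversible chains and electrical networks [16]. It never requires the chain to mix.

Section 2 introduces a general random walk scheme and bounds its hitting probabilities. Section 3 gives two ways of choosing its weights, one using $f^*$ and one using estimates. Section 4 contains the lower bounds.

## 2 Weighted random walks

Let $w:\mathcal D\to[1,\infty)$ be bounded and measurable. In the applications $w(x)$ is computed from $f(x)$.

**Weighted walk (WW)**

**Step 0:** Draw $x$ uniformly in $\mathcal D$.

**Step 1:** Toss a fair coin, and go accordingly to Step 2 or to Step 3.

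**Step 2:** With probability $1/w(x)$ end the walk. Otherwise go to Step 1.

**Step 3:** Draw an integer $i\ge1$ with probability $1/(i(i+1))$ and a standard normal vector $\xi$. Put $y=x+2^{-i}\xi$. If $y\in\mathcal D$, replace $x$ by $y$ with probability $\min\{1,w(y)/w(x)\}$. Go to Step 1.

Each arrival at Step 1 is called a *visit* to the current point. Producing a visit takes at most one evaluation of $f$. Let $\gamma_i$ be the density of $2^{-i}\xi$, and let $\Gamma=\sum_{i\ge1}\gamma_i/(i(i+1))$.

The following facts are standard for reversible chains. We include the proof for the present state space.

**Proposition 1** *Let $A\subseteq\mathcal D$ be measurable.*

(i) *The expected number of visits of a walk to $A$ is at most $2\int_Aw$.*

(ii) *Let $h(x)$ be the probability that a walk started at $x$ visits $A$, and let $q=\int_{\mathcal D}h$. Then*

$$\int_{\mathcal D}\int_{\mathcal D}(h(x)-h(y))^2\min\{w(x),w(y)\}\,\Gamma(x-y)\,dx\,dy\le2q.\tag{4}$$

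*Proof* Let $P$ be the substochastic transition operator between consecutive visits. For bounded $v$,

$$w(x)\,(I-P)v(x)=\frac{v(x)}2+\frac12\int_{\mathcal D}(v(x)-v(y))\min\{w(x),w(y)\}\Gamma(x-y)\,dy.\tag{5}$$

Hence $P$ is self-adjoint for $\langle u,v\rangle=\int uvw$, and $\langle(I-P)1,v\rangle=\frac12\int v$.

Point (i). Among the first $T$ visits, the expected number in $A$ is

$$\sum_{t<T}\int P^t1_A=2\sum_{t<T}\langle1,(I-P)P^t1_A\rangle=2\langle1,1_A-P^T1_A\rangle\le2\int_Aw.$$

Now let $T\to\infty$.

Point (ii). We have $h=1$ on $A$ and $(I-P)h=0$ outside $A$. Therefore

$$\langle h,(I-P)h\rangle=\langle1,(I-P)h\rangle=q/2.$$

By (5) and symmetry, the left-hand side equals $\frac12\int h^2$ plus one quarter of the double integral in (4). □

The integrand in (4) is nonnegative, so we may discard every part of $\mathcal D$ about which nothing is known. This is why other local minima will not affect our bound on $q$.

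### 2.1 Choice of the step length

Every convex body admits a step length for which the walk satisfies a Poincaré inequality on most of the body. We use the Payne–Weinberger inequality [18,6]: if $U$ is a convex body of diameter at most $d$, and $H$ is Lipschitz on $U$ with mean $a$, then

$$\int_U(H-a)^2\le\frac{d^2}{\pi^2}\int_U\|\nabla H\|^2.\tag{6}$$

**Proposition 2** *Let $K\subseteq\mathcal D$ be a convex body with diameter $d$ and inradius $r$. There are an integer $i$ and a function $u$ with*

$$1\le i\le\log_2(96n^{3/2}/r),\qquad 0\le u\le1_K,\qquad \int u\ge\tfrac{15}{16}|K|,$$

*such that every bounded measurable $h$ satisfies, with $a=\int hu/\int u$,*

$$\int(h-a)^2u\le Cn^3\frac{d^2}{r^2}\int_K\int_K(h(x)-h(y))^2\gamma_i(x-y)\,dx\,dy.\tag{7}$$

*Proof* Let $B(z_0;r)\subseteq K$, $\lambda=1/(16n)$ and $U=z_0+(1-\lambda)(K-z_0)$. Then

$$U+B(0;\lambda r)\subseteq K,\qquad |U|\ge\tfrac{15}{16}|K|.$$

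Let $i$ be the smallest integer for which $\sigma=2^{-i}/\sqrt2$ is at most $\lambda r/(3\sqrt n)$. Since $r\le1/2$, we have $i\ge1$. Minimality gives $\sigma>r/(96n^{3/2})$, and hence the upper bound on $i$.

Let $\gamma$ be the density of $N(0,\sigma^2I)$, so that $\gamma*\gamma=\gamma_i$. Put

$$\chi(z)=\min\Big\{1,\Big(3-\frac{\|z\|}{\sigma\sqrt n}\Big)_+\Big\},\qquad \varphi=\frac{\gamma\chi^2}{\int\gamma\chi^2}.$$

Markov's inequality gives $\int\gamma\chi^2\ge3/4$. Thus $\varphi$ is a Lipschitz probability density, supported in $B(0;\lambda r)$, with $\varphi\le\frac43\gamma$. For every unit vector $e$,

$$\int_{\varphi>0}\frac{(\partial_e\varphi)^2}{\varphi}\le\frac43\int\gamma\,\Big(2\partial_e\chi-\chi\frac{e^Tz}{\sigma^2}\Big)^2dz\le\frac{14}{\sigma^2}.\tag{8}$$

Set $u=1_U*\varphi$. Then $0\le u\le1_K$ and $\int u=|U|$. For $x\in U$ define

$$H(x)=\int h(x+z)\varphi(z)\,dz,\qquad V(x)=\int(h(x+z)-H(x))^2\varphi(z)\,dz.$$

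The mean of $H$ on $U$ is $a$. Since $\int\partial_e\varphi=0$,

$$\partial_eH(x)=-\int(h(x+z)-H(x))\,\partial_e\varphi(z)\,dz.$$

By (8) and the Cauchy–Schwarz inequality, $\|\nabla H\|^2\le14V/\sigma^2$. Using (6) we obtain

$$\int(h-a)^2u=\int_U\big((H-a)^2+V\big)\le\Big(1+\frac{14d^2}{\pi^2\sigma^2}\Big)\int_UV.$$

Finally,

$$\int_UV=\frac12\int_K\int_K(h(y)-h(y'))^2\Big(\int_U\varphi(y-x)\varphi(y'-x)\,dx\Big)dy\,dy',$$

and the inner integral is at most $\frac{16}9\gamma_i(y-y')$. The lower bound on $\sigma$ now gives (7). □

### 2.2 Choice of the weight

We require the weight to be large enough along one nested family of convex bodies. The walk does not need to know this family.

**Property 1** *There are numbers $\kappa,R\ge1$ and $\ell\ge\log_2(2n)$, and convex bodies $K_0\subseteq\dots\subseteq K_J=\mathcal D$ with $J\ge1$, such that $\operatorname{inr}K_0\ge2^{-\ell}$ and, for all admissible $j$,*

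$$|K_{j+1}|\le3|K_j|,\qquad \operatorname{diam}K_j\le\kappa\operatorname{inr}K_j,\qquad |K_j|\inf_{K_j}w\ge1/R.$$

**Proposition 3** *Under Property 1, the probability $q$ that a walk visits $K_0$ satisfies*

$$q\ge\frac{c}{n^3\ell^2J^2\kappa^2R}.\tag{9}$$

*Proof* Let $h$ be as in Proposition 1, with $A=K_0$. Apply Proposition 2 to each $K_j$, and call the resulting objects $i_j,u_j,a_j$. Then $i_j\le10\ell$, so $\gamma_{i_j}\le C\ell^2\Gamma$. Restricting (4) to $K_j\times K_j$ and using (7) gives

$$\int(h-a_j)^2u_j\le E|K_j|,\qquad\text{where } E=Cn^3\ell^2\kappa^2Rq.\tag{10}$$

Consecutive functions $u_j$ overlap:

$$\int\min\{u_j,u_{j+1}\}\ge|K_j|-\frac{|K_j|}{16}-\frac{|K_{j+1}|}{16}\ge\frac34|K_j|.$$

Integrate the inequality $(a_j-a_{j+1})^2\le2(h-a_j)^2+2(h-a_{j+1})^2$ against $\min\{u_j,u_{j+1}\}$. By (10), this yields $(a_j-a_{j+1})^2\le11E$.

Since $h=1$ on $K_0$, we have $a_0=1$. Since $K_J=\mathcal D$, we have $a_J\le\frac{16}{15}q$. It follows that

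$$1\le J\sqrt{11E}+\tfrac{16}{15}q.$$

So either $q\ge15/32$ or $E\ge1/(44J^2)$, and both cases imply (9). □

## 3 Two weighting strategies

Large weights improve the bound (9), but by Proposition 1(i) they may also lengthen the walk. The two strategies below balance these effects.

### 3.1 A weight built from the optimal function value

Suppose that $f^*$ is known. Following [15], we work with $\theta_p=(f-f^*)^p$, here for any $p>0$.

**Weighted walks with known value (WWV)**

**Step 0:** Draw $x^0$ uniformly in $\mathcal D$ and put $M=\theta_p(x^0)$. If $M\le\varepsilon$, stop.

**Step 1:** Perform independent walks with

$$w(x)=\max\Big\{1,\Big(\frac{M}{\max\{\theta_p(x),\varepsilon\}}\Big)^n\Big\}$$

until a point with $\theta_p\le\varepsilon$ is visited.

Apart from its data, this algorithm stores only $M$, the current point and its value. It nevertheless attains a bound of the form (2), without knowing $L$.

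**Theorem 1** *Assume that $\theta_p(x)\le L\|x-x^*\|_\infty$ on $\mathcal D$ for some $x^*\in\mathcal D$. Let $0<\varepsilon<L$ and $\ell=\lceil\log_2(2nL/\varepsilon)\rceil$. The expected number of evaluations of Algorithm WWV is at most*

$$2+Cn^6\ell^4\int_{\{\theta_p>\varepsilon\}}\Big(\frac L{\theta_p(x)}\Big)^ndx.$$

*Proof* Condition on $x^0$ with $M>\varepsilon$, and note that $M\le L$. Put $J=n\ell$ and

$$\lambda_j=\min\{1,(\varepsilon/L)(1+1/n)^j\},\qquad K_j=x^*+\lambda_j(\mathcal D-x^*).$$

Since $(1+1/n)^n\ge2$, we have $K_J=\mathcal D$. The cube $K_j$ has volume $\lambda_j^n$, and $\max\{\theta_p,\varepsilon\}\le L\lambda_j$ on it. Thus Property 1 holds with $\kappa=2\sqrt n$ and $R=(L/M)^n$. Moreover, $\theta_p\le\varepsilon$ on $K_0$. By Proposition 3, the expected number of walks is at most $Cn^6\ell^4(L/M)^n$.

Let $Z=\int_{\{\theta_p>\varepsilon\}}\theta_p^{-n}$. By Proposition 1(i), a complete walk makes on average at most $2(1+M^nZ)$ visits to $\{\theta_p>\varepsilon\}$. Wald's identity therefore bounds the conditional expected number of evaluations by

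$$2+Cn^6\ell^4L^n(M^{-n}+Z).$$

The integral of $M^{-n}$ over the points $x^0$ with $M>\varepsilon$ equals $Z$, which completes the proof. □

The hypothesis holds with $p=1$ for Lipschitz functions. It holds with $p=1/2$ if $\nabla f$ is Lipschitz and $x^*$ is an interior global minimum point.

### 3.2 Weights built from adaptive estimates

We now assume no information on $f$. For the analysis, fix a convex majorant $g$, a zero $x^*$ of $g$ and $\varepsilon\in(0,1]$, and use the notation (3). By convexity, for $t>0$ and $0<\lambda\le1$,

$$x^*+\lambda(K(t)-x^*)\subseteq K(\lambda t),\qquad\text{so}\qquad |K(\lambda t)|\ge\lambda^n|K(t)|.\tag{11}$$

In particular $K(\varepsilon)$ contains a cube of side $\varepsilon/G$. For $\ell\ge\ell_*$ it follows that

$$\operatorname{inr}K(\varepsilon)\ge2^{-\ell},\qquad |K(\varepsilon)|\ge2^{-n\ell},\qquad 2^{-\ell}\le\varepsilon,\qquad G\le2^\ell.\tag{12}$$

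The next procedure tries to reach a given value $\tau$. It starts from weights that are too large, and lowers a weight only when the corresponding layer is visited too often.

**Procedure Target$(\tau,\ell,m)$**

**Data:** $\tau\in\mathbb R$ and positive integers $\ell,m$. Put $J=2n\ell$, $\Lambda=64J^4$ and

$$t_j=\tau+2^{-\ell}\big((1+1/n)^j-1\big),\qquad j=0,\dots,J.$$

The layers are $A_0=\{f\le\tau\}$, $A_j=\{t_{j-1}<f\le t_j\}$ for $0<j<J$, and $A_J=\{f>t_{J-1}\}$. Set $w_0=\dots=w_J=2^J$.

**Step 1:** Reset all visit counts. Perform $m$ independent walks in succession, with $w=w_j$ on $A_j$. Interrupt them as soon as $A_0$ is visited or some layer *overflows*, meaning that it has received more than $\Lambda m$ visits in total.

**Step 2:** If $A_0$ was visited, stop with success. If all $m$ walks ended without interruption, stop with failure.

**Step 3:** Let $A_j$ be the layer that overflowed. If $w_j=1$, stop with failure. Otherwise halve $w_j$, replace $w_{j'}$ by $\min\{w_{j'},w_j\}$ for all $j'>j$, and go to Step 1.

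**Proposition 4** *There is an absolute constant $C_0$ for which the following hold.*

(i) *Procedure Target makes at most $130J^7m$ evaluations.*

(ii) *If $\ell\ge\ell_*$, $\tau\ge f^*+\varepsilon$ and $m\ge C_0J^6\kappa^2\rho$, it fails with probability at most $1/(4J)$.*

*Proof* Point (i). Call an execution of Step 1 a round. The weights are always powers of two, with $w_0\ge\dots\ge w_J\ge1$. Each of $w_1,\dots,w_J$ can be halved at most $J$ times, so there are at most $J^2+1\le2J^2$ rounds. A round contains at most $J\Lambda m+1\le65J^5m$ visits.

Point (ii). Put $S_j=S(t_j-f^*)$ and $K_j=K(t_j-f^*)$. We have

$$t_j-f^*=(\tau-f^*-2^{-\ell})+2^{-\ell}(1+1/n)^j,$$

and the first term is nonnegative by (12). Consecutive values of $t_j-f^*$ therefore have ratio at most $1+1/n$, and (11) gives $|K_{j+1}|\le3|K_j|$. Also $t_J-f^*\ge2^\ell\ge G$, so $K_J=S_J=\mathcal D$. Hence $S_j=A_0\cup\dots\cup A_j$ for every $j$.

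Call the weights *safe* if

$$w_j|S_j|\ge1\qquad\text{for all } j.$$

The initial weights are safe by (12). Since $K_j\subseteq S_j$ and the weights are ordered, safe weights satisfy

$$|K_j|\inf_{K_j}w\ge w_j|K_j|\ge1/\rho.$$

So they have Property 1 with $R=\rho$. By Proposition 3, each walk then visits $K_0\subseteq A_0$ with probability at least $c/(J^5\kappa^2\rho)$.

Consider a round that starts with safe weights. Condition on the past, and imagine all its $m$ walks run to their end. Call the round *bad* if one of the following occurs:

(a) none of the $m$ walks visits $A_0$;

(b) some layer $A_j$ with $j\ge1$ and $w_j|S_j|<2$ receives more than $\Lambda m$ visits.

Event (a) has probability at most $e^{-cC_0J}$. By Proposition 1(i), a layer as in (b) receives at most $4m$ visits on average. Markov's inequality thus bounds the probability of (b) by $4J/\Lambda$.

A round that is not bad ends either in success or in the overflow of a layer with $w_j|S_j|\ge2$. In the second case $w_j\ge2$, so the procedure continues. The halved weight still satisfies $w_j|S_{j'}|\ge1$ for all $j'\ge j$, so the new weights are safe.

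Consequently, failure requires a bad round that starts with safe weights. Its probability is at most

$$2J^2e^{-cC_0J}+\frac{8J^3}{\Lambda}\le\frac1{4J},$$

provided that $C_0$ is large enough. □

The weights need not approximate $1/|S_j|$. The proof uses only the one-sided bound $w_j\ge1/|S_j|$, and this is why no mixing assumption appears.

It remains to choose $\tau$, $\ell$ and $m$. As in the second algorithm of [15], the target is the best value found so far, $\tilde f$, minus a decreasing margin.

**Weighted walks with estimates (WWE)**

**Step 0:** Evaluate $f$ at any point, and set $s=1$.

**Step 1:** For each $\ell\in\{1,2,4,\dots,2^s\}$, put $m=\lfloor2^s/(130(2n\ell)^8)\rfloor$. If $m\ge1$, call Target$(\tilde f-2^k,\ell,m)$ for $k=\ell-1,\ell-2,\dots,-\ell$, updating $\tilde f$ after every call.

**Step 2:** Increase $s$ by one and go to Step 1.

**Theorem 2** *Let $f$ be continuous, let $g$ be any convex majorant, and let $0<\varepsilon\le1$. With $\rho,\kappa,\ell_*$ as in (3), the expected number of evaluations made by Algorithm WWE until $\tilde f\le f^*+2\varepsilon$ is at most*

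$$C(n\ell_*)^{15}\kappa^2\rho.$$

*Proof* Call the execution of Step 1 with a given $s$ a stage. For each $\ell$ there are at most $2\ell\le J$ calls. By Proposition 4(i), stage $s$ costs at most $(s+1)2^s$ evaluations.

Now let $\ell$ be the smallest power of two with $\ell\ge\ell_*$, and put $J=2n\ell$. Let $s_0$ be the smallest integer with

$$2^{s_0}\ge130J^8\lceil C_0J^6\kappa^2\rho\rceil.$$

Fix a stage $s\ge s_0$ and consider its calls with this $\ell$. By Proposition 4(ii), with conditional probability at least $3/4$ given the past, all those with target at least $f^*+\varepsilon$ succeed. We claim that, on this event,

$$\tilde f-f^*\le\varepsilon+2^k\qquad\text{after the call with index } k.\tag{13}$$

Before that call we have $\tilde f-f^*\le\varepsilon+2^{k+1}$. For the first call this follows from $G\le2^\ell$, and for the others by induction. If the inequality in (13) does not already hold, the target $\tilde f-2^k$ exceeds $f^*+\varepsilon$. The call then succeeds and lowers $\tilde f$ by at least $2^k$, which proves (13). Taking $k=-\ell$ gives $\tilde f\le f^*+2\varepsilon$.

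The expected cost is therefore at most

$$1+\sum_{s\ge1}(s+1)2^s\min\{1,4^{s_0-s}\}\le Cs_02^{s_0}.$$

Here $2^{s_0}\le CJ^{14}\kappa^2\rho$. By (12), $\rho\le2^{n\ell}$ and $\kappa\le\sqrt n\,2^\ell$, so $s_0\le CJ$. Since $J\le4n\ell_*$, the result follows. □

**Corollary 1** *Let $f$ be $L$-Lipschitz, let $x^*$ be a global minimum point, let $0<\varepsilon\le1$, and put*

$$\rho_L=\sup_{t\ge\varepsilon}\frac{|S(t)|}{|\mathcal D\cap B(x^*;t/L)|}.$$

*Algorithm WWE reaches accuracy $2\varepsilon$ in an expected number of evaluations at most*

$$Cn^{16}\log^{15}\!\big(2n(1+L)/\varepsilon\big)\,\rho_L.$$

*Proof* Take $g(x)=L\|x-x^*\|$. The set $K(t)$ contains a cube of side $\lambda=\min\{1,t/(L\sqrt n)\}$ and has diameter at most $2\lambda\sqrt n$. So $\kappa\le4\sqrt n$, and Theorem 2 applies. □

For $\varepsilon\le L\sqrt n$, the same cubes show that $\rho_L$ is at most $(2\sqrt n)^n$ times the integral (2). In fixed dimension, Corollary 1 therefore matches the known upper bounds up to logarithmic factors, although without a certificate.

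Other majorants can give much smaller ratios, and the algorithm benefits from the best one without being told of it.

- If $f$ is convex, then $g=\theta$ gives $\rho=1$.
- If $(1-\eta)g\le\theta\le g$ with $0\le\eta<1$, then (11) gives $\rho\le(1-\eta)^{-n}$. This is polynomial in $n$ for $\eta=O((\log n)/n)$.
- Let $\theta=\min\{g,\phi_1,\dots,\phi_M\}$, where the $\phi_i\ge0$ are arbitrary continuous functions with $|\{\phi_i\le t\}|\le|K(t)|$ for $t\ge\varepsilon$. Then $\rho\le M+1$, whatever the number, depth and position of their local minima.

## 4 Lower bounds and conclusions

In this section an algorithm is any rule that chooses each trial point from the values already observed. All the functions to be minimized are $1$-Lipschitz and have $f^*=0$, and the algorithm may know both facts. We first show that the dependence on $\rho_L$ in Corollary 1 is necessary.

**Proposition 5** *Let $M\ge1$ be an integer and let $0<\varepsilon<1/(16nM)$. For every randomized algorithm there is a $1$-Lipschitz function, with $f^*=0$ and $\rho_1\le3nM$, on which reaching accuracy $2\varepsilon$ takes at least $(M+1)/2$ evaluations on average.*

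*Proof* Put $\delta=1/(8nM)$. Take points $y^1,\dots,y^M$ spaced $2\delta$ apart on a segment $\Sigma$ of length $2\delta(M-1)$, centred at the centre of $\mathcal D$. Define

$$f_0(x)=\max\{\delta,\operatorname{dist}(x,\Sigma)\},\qquad f_i(x)=\min\{f_0(x),\|x-y^i\|\}.$$

The function $f_i$ equals $f_0>2\varepsilon$ outside the open ball of radius $\delta$ around $y^i$, and these balls are disjoint. Fix the random choices of the algorithm. Its run on $f_i$ agrees with its run on $f_0$ until it enters the $i$-th ball. The finite entrance times are distinct positive integers, so the mean of the $M$ entrance times is at least $(M+1)/2$. Averaging over the random choices gives the lower bound for some $i$.

It remains to bound $|S(t)|/|K(t)|$ for $f_i$, where $K(t)=\mathcal D\cap B(y^i;t)$. For $t<\delta$ the ratio is $1$.

For $\delta\le t\le1/4$ the ball $B(y^i;t)$ lies in $\mathcal D$. Let $\omega_n$ be the volume of the unit ball. An inscribed double cone shows that $\omega_n\ge2\omega_{n-1}/n$. Hence

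$$|S(t)|\le\omega_nt^n+2\delta M\omega_{n-1}t^{n-1}\le(1+nM)|K(t)|.$$

For $t>1/4$ we have $S(t)\subseteq K(t+2\delta M)\subseteq K((1+1/n)t)$, and (11) bounds the ratio by $3$. □

The last result shows that randomization is indispensable.

**Theorem 3** *Consider any deterministic algorithm and any positive integer $T<\frac12e^{n/50}$. There is a $1$-Lipschitz function on $\mathcal D$, with $f^*=0$ and with $\rho_1\le3$ for every $\varepsilon>0$, whose values at the first $T$ trial points all exceed $1/(7n)$.*

By Corollary 1, Algorithm WWE reaches the value $1/(7n)$ on each such function in an expected number of evaluations polynomial in $n$.

*Proof* Place the origin at the centre of $\mathcal D$. Put $r=1/(6n)$ and

$$a(x)=\sqrt{\|x\|^2+r^2-\tfrac25r\|x\|}=\sqrt{(\|x\|-r/5)^2+\tfrac{24}{25}r^2}.$$

This function is $1$-Lipschitz and exceeds $1/(7n)$ everywhere. Let $z^1,\dots,z^T$ be the trial points generated when the algorithm is given the values of $a$.

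For a unit vector $v$ and $0\le\eta<1$, the cap $\{y:v^Ty\ge\eta\}$ of the unit sphere has normalized measure at most $e^{-n\eta^2/2}$ [3]. Since $2Te^{-n/50}<1$, there is a point $y$ with

$$\|y\|=r,\qquad |y^Tz^i|\le r\|z^i\|/5\quad\text{for all } i.$$

Write $a_i=a(z^i)$ and $b_i=\|z^i-y\|$. Then

$$\tfrac45(\|z^i\|^2+r^2)\le a_i^2\le b_i^2\le\tfrac65(\|z^i\|^2+r^2).$$

Also $a_i\ge\|z^i\|-r$ and $b_i\le\|z^i\|+r$. Therefore

$$\tfrac45b_i\le a_i\le b_i\le a_i+2r.\tag{14}$$

Define

$$f(x)=\min\Big\{\|x-y\|,\ \min_{i\le T}\big(a_i+\|x-z^i\|\big)\Big\}.$$

This function is $1$-Lipschitz and nonnegative, and its only zero is $y$. Since $a$ is $1$-Lipschitz and $a_i\le b_i$, we have $f(z^i)=a_i$. So the algorithm generates the same $T$ points on $f$, and their values exceed $1/(7n)$.

We now bound $|S(t)|/|K(t)|$, where $K(t)=\mathcal D\cap B(y;t)$.

Suppose first that $t\ge2nr$. By (14), $f(x)\ge\|x-y\|-2r$. Thus $S(t)\subseteq K((1+1/n)t)$, and the ratio is at most $3$ by (11).

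Suppose next that $t<2nr$. Then $B(y;t)\subseteq\mathcal D$, and $S(t)\setminus K(t)$ is covered by the sets

$$F_i=B(z^i;t-a_i)\setminus B(y;t),\qquad\text{for those $i$ with } a_i\le t.$$

We claim that each $F_i$ lies in a ball of radius $\sqrt3\,t/2$. If $t\le5a_i$, this holds because $t-a_i\le4t/5$. Otherwise $b_i<t/4$ by (14). Put $v=(z^i-y)/b_i$, and for $x\in F_i$ put $u=x-z^i$. Then

$$2b_i\,v^Tu=\|x-y\|^2-\|u\|^2-b_i^2>t^2-(t-a_i)^2-b_i^2\ge2a_it-2b_i^2.$$

So $v^Tu>\frac45t-\frac14t>t/2$. Together with $\|u\|\le t$, this gives $\|u-\frac t2v\|^2\le\frac34t^2$, which proves the claim. It follows that

$$\frac{|S(t)|}{|K(t)|}\le1+T\Big(\frac{\sqrt3}2\Big)^n\le2.\qquad\square$$

Corollary 1 and Proposition 5 determine, for sufficiently small $\varepsilon$, the worst-case randomized cost of minimizing $1$-Lipschitz functions with a given bound on the volume ratio. It equals that bound, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. The substitution of the optimal value, or an estimate of it, for the Lipschitz constant is thus compatible with a polynomial overhead in the dimension. By Theorem 3, no deterministic rule for selecting and dividing boxes can achieve such an overhead.

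Three limitations should be noted. First, Algorithm WWE does not certify its accuracy, and its uniform restarts make the trial points dense in $\mathcal D$ almost surely. Second, the exponent $15$ has not been optimized, and we make no claim of practical efficiency. Third, for a general convex majorant we know only that $\kappa\le2\sqrt n\,G/\varepsilon$, so thin sublevel sets may cost a power of $1/\varepsilon$. Whether the factor $\kappa^2$ in Theorem 2 can be replaced by a power of $\log\kappa$ remains open.
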